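\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue!50!black]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\newtcolorbox{takeaway}[1]{colback=blue!5!white,colframe=black,fonttitle=\bfseries,title=Takeaway #1}

\title{Optimal Convergence Rates for Reinforcement Learning\\ with Verifiable Rewards and Summable Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
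\maketitle

\begin{abstract}
Reinforcement learning with verifiable rewards (RLVR) is usually analyzed as stochastic gradient ascent. For the KL-regularized objective, Huang, Sheng and Zheng derived a learning rate from the signal-to-noise ratio (SNR) and proved that the average squared gradient norm after $T$ updates is $O(1/\sqrt T)$. They assume a smooth objective, bounded rewards and square-summable scores. We show that the optimal rate under these assumptions is $\Theta(1/T)$. It is attained with a constant learning rate and the same number of rollouts, by an estimator that replays verified responses at their current likelihoods. The squared error of this estimator, summed over the whole run, is bounded independently of $T$. The method reaches gradient norm $\eps$ with $O(\eps^{-2})$ prompts and updates and $O(\eps^{-3})$ model evaluations, replay included. We prove matching lower bounds for all three resources, and we show that no admissible scalar baseline lets the SNR schedule beat $1/\sqrt T$. More generally, when the scores are only $p$-summable, with $2\le p\le\infty$, the optimal number of model evaluations is $\Theta(\eps^{-4+4/(p+2)})$. None of the bounds needs Lipschitz scores or bounded importance weights, and none has logarithmic factors.
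\end{abstract}

\section{Introduction}
RLVR trains a language model by sampling responses, scoring them with a verifier, and following an estimate of the policy gradient. Methods such as GRPO~\cite{grpo} and RLOO~\cite{rloo} form this estimate from a fresh batch, after subtracting a baseline from the rewards. Huang, Sheng and Zheng~\cite{hsz} optimized both the baseline and the learning rate within this scheme. They bounded the loss, minimized the bound to obtain an SNR schedule, and deduced an $O(1/\sqrt T)$ rate of convergence to stationarity.

A baseline reduces the noise in each update, but the remaining noise is paid again at every step. This is wasteful when rewards are verifiable. Once a response has been scored, its reward is known, and its contribution to any later gradient can be recomputed. The difficulty is that there may be infinitely many responses and the policy keeps moving toward new ones. Two questions follow. What is the best rate under the assumptions of~\cite{hsz}? How much computation does it require?

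In this work, we answer both questions up to constant factors. The main observation is that a response which has never been seen can distort the gradient only while it has appreciable probability, and it is then likely to be sampled. Its total effect on the run is therefore bounded, however the policy moves. We turn this observation into \emph{Clip-and-Replay Policy Optimization (CaR-PO)}, which estimates a clipped part of the gradient from fresh samples and the rest from a buffer.

Our contributions are listed below and compared with earlier rates in Table~\ref{tab:rates}.
\begin{itemize}
\item We bound the total bias and the variance of the estimator. The resulting family of loss bounds contains that of~\cite[Theorem~3]{hsz}, up to constants, as an endpoint (Sections~\ref{sec:bv} and~\ref{sec:upper}).
\item We improve the $O(1/\sqrt T)$ rate of~\cite[Theorem~6]{hsz} to $O(1/T)$ under the same assumptions. The exponent also improves under every weaker assumption of $p$-summability with $p<\infty$ (Section~\ref{sec:rate}).
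\item We determine the optimal number of model evaluations for all $2\le p\le\infty$. For $p=2$, a single algorithm is optimal in prompts, updates and evaluations (Sections~\ref{sec:rate}, \ref{sec:lower} and~\ref{sec:method}).
\item We prove that the $1/\sqrt T$ rate is tight for the SNR schedule, even with the variance-optimal baseline (Section~\ref{sec:lower}).
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Cost of reaching $\EE\|\nabla J(\hat\theta)\|^2\le\eps^2$. Model calls include rollouts and all re-evaluations.}
\label{tab:rates}
\begin{tabular}{llll}
\toprule
Method & Scores & Prompt draws & Model calls\\
\midrule
SNR schedule~\cite{hsz} & square-summable & $O(\eps^{-4})$ & $O(\eps^{-4})$\\
Variance reduction~\cite{xu,pac} & bounded and Lipschitz & $O(\eps^{-3})$ & $O(\eps^{-3})$\\
\midrule
This paper & square-summable & $\Theta(\eps^{-2})$ & $\Theta(\eps^{-3})$\\
This paper & $p$-summable, $2\le p\le\infty$ & $O(\eps^{-4+4/p})$ & $\Theta(\eps^{-4+4/(p+2)})$\\
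\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\paragraph{Algorithmic Variants of Policy Optimization.}
The closest algorithmic precedent is memory augmented policy optimization~\cite{mapo}, which weights stored trajectories with deterministic rewards by their current probabilities. Liu et al.~\cite{liu} sum likely outcomes exactly and sample the others, and Kool et al.~\cite{kool} sample without replacement. These works study the variance of a single gradient estimate. Replay has also been studied empirically for GRPO~\cite{yoo}. We take the use of exact likelihood weights from this literature, and we subsample the buffer with Horvitz--Thompson weights~\cite{ht}. Our contribution is to control the error accumulated along an adaptive sequence of policies and to derive optimal rates from it. The argument is a sequential relative of Good's estimate of the missing mass~\cite{good}.

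\paragraph{Theoretical Foundations of Policy Optimization.}
The rate in~\cite{hsz} is the usual one for nonconvex stochastic gradient methods~\cite{gl}. Later work on RLVR analyzes the group estimator as a U-statistic~\cite{ustat} and relates normalization to local curvature~\cite{ge}. With Lipschitz scores, recursive variance reduction needs $O(\eps^{-3})$ trajectories, which corresponds to the rate $T^{-2/3}$~\cite{xu,pac}. Paczolay et al.~\cite{pac} also prove lower bounds of order $\eps^{-3}$ and $\eps^{-4}$ for policy classes with no summability requirement. Cesani et al.~\cite{ces} reach an $\eps$-optimal policy, up to an approximation error, with $\tilde O(\eps^{-2})$ trajectories. They assume weak gradient domination and mean-square Lipschitz scores, and we assume neither.

Our lower bound on evaluations adapts the chain function of Carmon et al.~\cite{carmon}, the gating device of Arjevani et al.~\cite{arj}, and the parallel chains and hidden directions used for finite sums~\cite{ws,zg}. We arrange these ingredients to respect a summable bound on the scores.

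\section{Problem Setup}
\subsection{Objective Function}
Prompts $q$ and responses $o$ are token strings, so the pairs $x=(q,o)$ form a countable set. Prompts follow an unknown distribution $D$. The policy $\pi_\theta(o|q)$ is positive and continuously differentiable in $\theta\in\RR^d$, and the reward $F(q,o)$ is deterministic. For $\beta\ge0$ and a reference policy $\pi_{\rm ref}$, put
\[
\mu_\theta(x)=D(q)\pi_\theta(o|q),\qquad
s_\theta(x)=\nabla_\theta\log\pi_\theta(o|q),\qquad
R_\theta(x)=F(q,o)-\beta\log\frac{\pi_\theta(o|q)}{\pi_{\rm ref}(o|q)}.
\]
The KL-regularized objective is $J(\theta)=\sum_x\mu_\theta(x)R_\theta(x)$, and the loss is $\cL(\theta)=\sup J-J(\theta)$. As in~\cite{hsz}, we measure convergence by
\[
\cG_T=\frac1T\sum_{t=0}^{T-1}\EE\|\nabla\cL(\theta_t)\|^2 ,
\]
where $\|\cdot\|$ is the Euclidean norm. This equals $\EE\|\nabla J(\hat\theta)\|^2$ for a uniformly chosen iterate $\hat\theta$.

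\subsection{Related RL Algorithms}\label{sec:snr}
Given a baseline $b_\theta(q)$, let $z_\theta(x)=(R_\theta(x)-b_\theta(q))s_\theta(x)$. Under $\mu_\theta$ this vector has mean $\nabla J(\theta)$~\cite[Theorem~1]{hsz}. We write $\bH(\theta)$ for its covariance. The method analyzed in~\cite{hsz} averages $z_{\theta_t}$ over $N$ fresh prompts with $G$ responses each, and uses the \emph{SNR schedule}
\begin{equation}\label{eq:snr}
\eta_t=\frac1L\cdot\frac{\EE\|\nabla\cL(\theta_t)\|^2}{\EE\|\nabla\cL(\theta_t)\|^2+\tr\bH(\theta_t)/N},
\end{equation}
where $L$ is the smoothness constant of $J$.

We count three resources. A \emph{prompt draw} returns a sample from $D$. A \emph{model call} at $(\theta,q)$ either generates $o\sim\pi_\theta(\cdot|q)$, in which case it is a \emph{rollout}, or takes $o$ as input. It returns $o$, $F(q,o)$, $\pi_{\rm ref}(o|q)$, $\pi_\theta(o|q)$ and $s_\theta(q,o)$. The number of \emph{rounds} is the number of distinct $\theta$ at which calls are made.

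\subsection{Online Gradient Ascent with Replay}\label{sec:est}
Fix a threshold $\tau\in[0,\infty]$ and a replay budget $K\in[1,\infty]$. Let $\bar z_t(x)$ be the projection of $z_{\theta_t}(x)$ onto the ball of radius $\tau$ about the origin, and call $y_t(x)=z_{\theta_t}(x)-\bar z_t(x)$ the \emph{excess}.

Before training, draw $NT$ prompts, without generating responses, and let $\hat D$ be their empirical distribution. Write $\mu_t=\mu_{\theta_t}$ and $\hat\mu_t(x)=\hat D(q)\pi_{\theta_t}(o|q)$. At step $t$, draw $N$ new prompts and $G\ge1$ responses to each, giving pairs $x_{ij}$. Starting from $S_{-1}=\emptyset$, update the buffer by
\[
S_t=S_{t-1}\cup\{x_{ij}:y_t(x_{ij})\ne0\}.
\]
The buffer is a set, so a repeated pair is stored once. Replay each $x\in S_t$ with $\hat\mu_t(x)>0$ independently, with any probability
\begin{equation}\label{eq:iota}
\iota_t(x)\ge\min\{1,K\hat\mu_t(x)\}
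\end{equation}
determined by the samples so far. The update is $\theta_{t+1}=\theta_t+\eta_t\hat g_t$, where
\begin{equation}\label{eq:est}
\hat g_t=\frac1{NG}\sum_{i,j}\bar z_t(x_{ij})+\sum_{x\text{ replayed}}\frac{\hat\mu_t(x)}{\iota_t(x)}\,y_t(x).
\end{equation}
For $\tau=\infty$ this is the estimator of~\cite{hsz}. For $\tau=0$ and $K=\infty$ it is $\sum_{x\in S_t}\hat\mu_t(x)z_{\theta_t}(x)$.

\subsection{Assumptions}
\begin{ass}\label{a1}
The baseline $b_\theta(q)$ is a given function of $\theta$ and $q$. The choice $b=0$ is allowed.
\end{ass}
\begin{ass}\label{a2}
The gradient $\nabla J$ is $L$-Lipschitz.
\end{ass}
\begin{ass}\label{a3}
For some $p\in[2,\infty]$, the sequence $m(x)=\sup_\theta\|s_\theta(x)\|$ satisfies $\|m\|_{\ell_p}\le\sqrt M$.
\end{ass}
\begin{ass}\label{a4}
For all $\theta$ and $x=(q,o)$, we have $|R_\theta(x)|\le B$ and $|b_\theta(q)|\le B$.
\end{ass}

For $p=2$ these are the conditions that~\cite{hsz} places on the problem. Their Assumption~3 reads $\int\sup_\theta\|s_\theta\|^2\,\mathrm do\,\mathrm dq\le M$, and over token strings this integral is a sum. The assumption becomes weaker as $p$ grows, and $p=\infty$ asks only for bounded scores.

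Let $\Delta>0$ be an upper bound on $\cL(\theta_0)$. Since $|J|\le B$, we always take $\Delta\le2B$. Define
\[
A=2B\sqrt M,\qquad \zeta(x)=2Bm(x),\qquad W(\tau)=\sum_x(\zeta(x)-\tau)_+^2,\qquad \kappa=\frac{2p}{p+2},
\]
with $\kappa=2$ when $p=\infty$. Then $\|z_\theta(x)\|\le\zeta(x)$ and $\|\zeta\|_{\ell_p}\le A$. Hence $W(\tau)=0$ for $\tau\ge A$, and
\begin{equation}\label{eq:W}
W(\tau)\le\sum_{x:\,\zeta(x)>\tau}\zeta(x)^2\le A^p\tau^{2-p}\qquad(p<\infty).
\end{equation}
In particular, $W(\tau)\le A^2$ for all $\tau\ge0$ when $p=2$.

\section{Main Result}\label{sec:main}
Assumptions~\ref{a1}--\ref{a4} are in force throughout this section.

\subsection{Bias and Variance Analysis}\label{sec:bv}
Let $\cF_t$ be the history before step $t$, including $\hat D$. Define the bias $e_t$ and the noise $\xi_t$ by
\[
e_t=\sum_{x\in S_t}\hat\mu_t(x)y_t(x)-\sum_x\mu_t(x)y_t(x),\qquad
\hat g_t=\nabla J(\theta_t)+e_t+\xi_t .
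\]
The bias can be large at any given step, but its total does not grow with $T$.

\begin{thm}[Total Bias]\label{thm:bias}
For any learning rates,
\[
\sum_{t=0}^{T-1}\EE\|e_t\|^2\le\frac{4W(\tau)}{N}.
\]
If $D$ is known and is used in place of $\hat D$, the factor $4$ can be dropped.
\end{thm}

\begin{thm}[Variance Bound]\label{thm:var}
We have $\EE[\xi_t\mid\cF_t]=0$ and
\[
\EE\big[\|\xi_t\|^2\mid\cF_t\big]\le V_t:=\frac{\min\{\tr\bH(\theta_t),\tau^2\}}{N}+\frac{A^2}{K^{1+2/p}} .
\]
\end{thm}
For $p=2$, the replay variance thus decays as $K^{-2}$, whereas averaging $K$ independent samples gives $K^{-1}$. Both theorems are proved in Appendix~\ref{app:bv}.

\subsection{An Upper Bound for the Loss Function}\label{sec:upper}
\begin{thm}[Upper Bound]\label{thm:upper}
For deterministic learning rates $\eta_t\in[0,1/(2L)]$,
\[
\EE\cL(\theta_T)\le\cL(\theta_0)-\frac12\sum_{t=0}^{T-1}\eta_t\EE\|\nabla\cL(\theta_t)\|^2+L\sum_{t=0}^{T-1}\eta_t^2\,\EE V_t+\frac{2W(\tau)}{N}\max_t\eta_t .
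\]
In particular, a constant learning rate $\eta\in(0,1/(2L)]$ gives
\begin{equation}\label{eq:master}
\cG_T\le\frac{2\Delta}{\eta T}+2L\eta\Big(\frac{\tau^2}{N}+\frac{A^2}{K^{1+2/p}}\Big)+\frac{4W(\tau)}{NT}.
\end{equation}
\end{thm}
Taking $\tau=K=\infty$ recovers~\cite[Theorem~3]{hsz} up to constants. Lowering $\tau$ replaces a cost paid at every step by the cost $W(\tau)$, which is paid once. See Appendix~\ref{app:upper} for the proof.

\subsection{Optimal Convergence Rate}\label{sec:rate}
\begin{thm}[Convergence Analysis]\label{thm:rate}
Fix any $N,G\ge1$.
\begin{enumerate}
\item[(a)] Let $p=2$. With $\eta_t=1/(2L)$, any $\tau\le A/\sqrt T$ and any $K\ge\sqrt{NT}$,
\[
\cG_T\le\frac{4L\Delta}{T}+\frac{24B^2M}{NT}.
\]
\item[(b)] Let $2<p<\infty$. With $K=\infty$ and suitable $\tau$ and $\eta$, we have $\cG_T=O(T^{-p/(2p-2)})$.
\end{enumerate}
\end{thm}
In (a), the choice $\tau=0$, $K=\infty$ requires no problem constant other than $L$. In (b), the exponent exceeds $1/2$ for every finite $p$.

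\begin{takeaway}{1}
The error caused by not having seen a response is paid only once. With square-summable scores this gives the $1/T$ rate of exact gradient ascent.
\end{takeaway}

The gain persists when every re-evaluation is charged. The next result concerns Algorithm~\ref{alg}, which enforces~\eqref{eq:iota} without scanning the buffer through the model at each step.

\begin{thm}[Complexity]\label{thm:cost}
Let $2\le p\le\infty$ and $0<\eps\le\min\{A,\sqrt{L\Delta}\}$. Run Algorithm~\ref{alg} with $G=1$, $\eta=1/(2L)$ and
\[
T=\lceil16L\Delta/\eps^2\rceil,\qquad \tau=AT^{-1/p},\qquad N=\lceil10\tau^2/\eps^2\rceil,\qquad K=(2A/\eps)^\kappa .
\]
Then $\cG_T\le\eps^2$. The run uses at most $T$ rounds, $NT$ rollouts, $2NT=O(T+A^2T^{1-2/p}/\eps^2)$ prompt draws, and at most $(N+35K)T$ model calls in expectation. For all sufficiently small $\eps$, the last quantity is
\[
O\Big(\frac{L\Delta}{\eps^2}\Big(\frac{B\sqrt M}{\eps}\Big)^{\kappa}\Big).
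\]
The implied constants are absolute.
\end{thm}
The proofs are given in Appendix~\ref{app:rate}.

\subsection{Matching Lower Bounds}\label{sec:lower}
Fix $p,L,\Delta,B,M$ and $\beta$. An \emph{$\eps$-solver} is a randomized algorithm with two properties. First, it returns $\hat\theta$ with $\EE\|\nabla J(\hat\theta)\|^2\le\eps^2$ on every problem with these constants, in every dimension. Second, its calls and output lie within some distance $\varrho$ of $\theta_0$. The radius $\varrho$ may depend arbitrarily on $\eps$ and the constants, but not on the dimension. The algorithm of Theorem~\ref{thm:cost} is an $\eps$-solver, because $\|\hat g_t\|\le A(1+|S_t|)\le A(1+NT)$.

\begin{thm}[Lower Bounds]\label{thm:lower}
Let $2\le p\le\infty$, $0\le\beta\le B$ and $L\Delta\le B^2M$. There is an absolute constant $c>0$ such that, for all sufficiently small $\eps$, every $\eps$-solver needs in the worst case
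\begin{enumerate}
\item[(a)] at least $cL\Delta\eps^{-2}(B\sqrt M/\eps)^\kappa$ model calls in expectation;
\item[(b)] at least $cL\Delta\eps^{-2}$ rounds in expectation;
\item[(c)] a budget of at least $cB^2M\eps^{-2}$ prompt draws.
\end{enumerate}
Parts (a) and (b) hold even if $D$ and $F$ are known.
\end{thm}

The condition $L\Delta\le B^2M$ does not affect the exponents of $\eps$, since lowering $\Delta$ shrinks the class of problems. Parts (b) and (c) show that both terms in Theorem~\ref{thm:rate}(a) are necessary, and part (a) matches Theorem~\ref{thm:cost} for every $p$.

The endpoints of (a) have two further consequences. At $p=2$, a solver that makes $O(1)$ calls per rollout, as recursive variance reduction does, needs $\Omega(\eps^{-3})$ rollouts. At $p=\infty$, the $\eps^{-4}$ calls of~\cite{hsz} are optimal. The proof in~\cite{hsz} uses its summability assumption only through the consequence $\EE\|s_\theta\|^2\le M$, so no argument based on that consequence alone can lower the order of the number of calls.

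Finally, the SNR schedule itself does not benefit from summability.

\begin{thm}[Tightness for the SNR Schedule]\label{thm:snr}
Fix $L,\Delta,B,M,N,G$ and $0\le\beta\le B$. For all sufficiently large $T$, there is a problem with $p=2$ and $d=2$ on which the method of Section~\ref{sec:snr} surely satisfies
\[
\min_{t\le T}\|\nabla\cL(\theta_t)\|^2\ge c\sqrt{\frac{L\Delta B^2M}{NT}},
\]
where $c>0$ is absolute. This holds for every baseline bounded by $B$ that is independent of its own response given the prompt and the past. In particular, it holds for the variance-optimal baseline of~\cite{hsz} and its leave-one-out version.
\end{thm}

\begin{takeaway}{2}
Under the SNR schedule, the choice of baseline cannot change the worst-case exponent. The optimal exponent for model calls is determined by the summability of the scores.
\end{takeaway}
Appendix~\ref{app:lower} contains the proofs.

\section{Methodology}\label{sec:method}
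Condition~\eqref{eq:iota} involves the current likelihood of every stored response, and computing all of these at each step would dominate the cost. Algorithm~\ref{alg} instead keeps a stale weight $w(x)$ for each entry and refreshes the weights only after the parameters have moved by more than $1/(2\sqrt M)$. The stale weights decide which entries are replayed. Each replayed entry is then evaluated at $\theta_t$, so staleness adds no bias. The threshold $\tau$ keeps the buffer small, since only pairs with a large gradient are stored.

\begin{algorithm}[ht]
\caption{Clip-and-Replay Policy Optimization (CaR-PO)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\theta_0,\ T,\ N,\ G,\ \tau,\ K,\ \eta,\ M$
\STATE Form $\hat D$ from $NT$ prompts; set $S\leftarrow\emptyset$ and $\bar\theta\leftarrow\theta_0$
\FOR{$t=0,\dots,T-1$}
\IF{$\|\theta_t-\bar\theta\|>1/(2\sqrt M)$}
\STATE Refresh: set $\bar\theta\leftarrow\theta_t$ and $w(x)\leftarrow\hat\mu_t(x)$ for all $x\in S$
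\ENDIF
\STATE Draw $N$ prompts and generate $G$ responses to each
\STATE Add each sampled $x$ with $\|z_{\theta_t}(x)\|>\tau$ to $S$, with $w(x)\leftarrow\hat\mu_t(x)$
\STATE Replay each $x\in S$ with $w(x)>0$ independently with probability $\iota_t(x)=\min\{1,3Kw(x)\}$
\STATE Compute $\hat g_t$ by~\eqref{eq:est} and set $\theta_{t+1}\leftarrow\theta_t+\eta\hat g_t$
\ENDFOR
\RETURN $\hat\theta$ chosen uniformly from $\theta_0,\dots,\theta_{T-1}$
\end{algorithmic}
\end{algorithm}

\section{Conclusion and Limitation}
Under the assumptions of~\cite{hsz}, the optimal rate of convergence to stationarity is $1/T$. CaR-PO attains it with an optimal number of prompts, rounds and model calls. Its number of calls remains optimal across the whole range from square-summable to bounded scores.

The results have three limitations. First, for $p=2$ the constant $M$ is an unweighted sum over responses and can be very large for a language model. The bounds for larger $p$ and the free threshold in Theorem~\ref{thm:upper} reduce this dependence, but we have run no experiments and claim no practical speedup. Second, for $p>2$ we do not determine the optimal number of prompt draws. Third, the guarantees concern stationary points, and the upper bounds use the discreteness of prompts and responses and the determinism of rewards.

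\appendix
\section{Proofs for Section~\ref{sec:main}}

\subsection{Proofs for Section~\ref{sec:bv}}\label{app:bv}
\begin{proof}[Proof of Theorem~\ref{thm:bias}]
We may assume $W(\tau)<\infty$. Put $\zeta_\tau(x)=(\zeta(x)-\tau)_+$, so that $\|y_t(x)\|\le\zeta_\tau(x)$. Write $e_t=e_t'-e_t''$, where
\[
e_t'=\sum_{x\in S_t}(\hat\mu_t(x)-\mu_t(x))y_t(x),\qquad e_t''=\sum_{x\notin S_t}\mu_t(x)y_t(x).
\]

\emph{Error in the prompt frequencies.} By Cauchy--Schwarz and $\sum_o\pi_{\theta_t}(o|q)^2\le1$,
\[
\|e_t'\|^2\le W(\tau)\sum_{q,o}(\hat D(q)-D(q))^2\pi_{\theta_t}(o|q)^2\le W(\tau)\sum_q(\hat D(q)-D(q))^2 .
\]
This holds on every sample path, so the dependence of $\theta_t$ on $\hat D$ does not matter. The last sum has mean $\sum_qD(q)(1-D(q))/(NT)\le1/(NT)$. Hence $\sum_{t<T}\EE\|e_t'\|^2\le W(\tau)/N$.

\emph{Error from pairs outside the buffer.} Since $\mu_t$ is a probability distribution, Jensen's inequality gives
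\begin{equation}\label{eq:jensen}
\|e_t''\|^2\le\sum_x\zeta_\tau(x)^2\,\mu_t(x)\,\mathbf 1\{x\notin S_t,\ y_t(x)\ne0\}.
\end{equation}
Fix $x$. The event $E_t=\{x\notin S_{t-1},\ y_t(x)\ne0\}$ and the number $a=\mu_t(x)$ are $\cF_t$-measurable. On $E_t$, the pair $x$ enters the buffer exactly when it is sampled at step $t$. The $N$ prompts, each with its first response, are independent draws from $\mu_t$. So on $E_t$ we have $\PP(x\notin S_t\mid\cF_t)\le(1-a)^N$, and therefore
\[
Na\,\PP(x\notin S_t\mid\cF_t)\le Na(1-a)^{N-1}\le1-(1-a)^N\le\PP(x\in S_t\mid\cF_t).
\]
The middle inequality compares the probabilities of exactly one success and of at least one success in $N$ trials. Multiplying by $\mathbf 1_{E_t}$ and taking expectations yields
\[
N\,\EE\big[\mu_t(x)\mathbf 1\{x\notin S_t,\ y_t(x)\ne0\}\big]\le\PP(x\in S_t\setminus S_{t-1}).
\]
The events on the right are disjoint for different $t$, so their probabilities sum to at most one. By~\eqref{eq:jensen}, $\sum_t\EE\|e_t''\|^2\le W(\tau)/N$.

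The theorem follows from $\|e_t\|^2\le2\|e_t'\|^2+2\|e_t''\|^2$. If $\hat D=D$, then $e_t'=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Since $\nabla J(\theta_t)=\sum_x\mu_t(x)(\bar z_t(x)+y_t(x))$, we have $\xi_t=\xi_t'+\xi_t''$ with
\[
\xi_t'=\frac1{NG}\sum_{i,j}\bar z_t(x_{ij})-\sum_x\mu_t(x)\bar z_t(x),\qquad
\xi_t''=\sum_{\substack{x\in S_t\\ \hat\mu_t(x)>0}}\Big(\frac{\mathbf 1\{x\text{ replayed}\}}{\iota_t(x)}-1\Big)\hat\mu_t(x)y_t(x).
\]
Condition on $\cF_t$. The first term has mean zero, and the second has mean zero given the fresh batch. Their second moments therefore add.

The $N$ groups are independent. By convexity, a group average has total variance at most that of a single sample $\bar z_t(x)$ with $x\sim\mu_t$. That variance is at most $\tau^2$. It also equals $\frac12\EE\|\bar z_t(x)-\bar z_t(x')\|^2$ for an independent copy $x'$, which is at most $\tr\bH(\theta_t)$ because projection onto a ball is $1$-Lipschitz. This gives the first term of $V_t$.

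If $K=\infty$, then $\xi_t''=0$. Otherwise only pairs with $\iota_t(x)<1$ contribute to $\xi_t''$, and for these~\eqref{eq:iota} gives $K\hat\mu_t(x)\le\iota_t(x)<1$. By independence, the second moment of $\xi_t''$ given the batch is at most
\[
\frac1K\sum_{x:\,\hat\mu_t(x)<1/K}\hat\mu_t(x)\zeta(x)^2
\le\frac1K\Big(\sum_{x:\,\hat\mu_t(x)<1/K}\hat\mu_t(x)\zeta(x)^p\Big)^{2/p}
\le\frac{A^2}{K^{1+2/p}}.
\]
Here we used H\"older's inequality and $\sum_x\hat\mu_t(x)=1$. For $p=\infty$, the left side is at most $A^2/K$ directly.
\end{proof}

\subsection{Proofs for Section~\ref{sec:upper}}\label{app:upper}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $g_t=\nabla J(\theta_t)$. Smoothness and $\|\hat g_t\|^2\le2\|g_t+e_t\|^2+2\|\xi_t\|^2$ give
\[
\cL(\theta_{t+1})\le\cL(\theta_t)-\eta_t\langle g_t,g_t+e_t\rangle-\eta_t\langle g_t,\xi_t\rangle+L\eta_t^2\|g_t+e_t\|^2+L\eta_t^2\|\xi_t\|^2 .
\]
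Now $2\langle g_t,g_t+e_t\rangle=\|g_t\|^2+\|g_t+e_t\|^2-\|e_t\|^2$ and $L\eta_t^2\le\eta_t/2$. Also $\EE\langle g_t,\xi_t\rangle=0$ by Theorem~\ref{thm:var}. Thus
\[
\EE\cL(\theta_{t+1})\le\EE\cL(\theta_t)-\frac{\eta_t}2\EE\|g_t\|^2+\frac{\eta_t}2\EE\|e_t\|^2+L\eta_t^2\,\EE V_t .
\]
Sum over $t$ and apply Theorem~\ref{thm:bias}. To obtain~\eqref{eq:master}, use $\cL(\theta_T)\ge0$ and divide by $\eta T/2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rate}}\label{app:rate}
For $\eta=1/(2L)$, inequality~\eqref{eq:master} reads
\begin{equation}\label{eq:const}
\cG_T\le\frac{4L\Delta}{T}+\frac{\tau^2}{N}+\frac{A^2}{K^{1+2/p}}+\frac{4W(\tau)}{NT}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
In (a), we have $W(\tau)\le A^2$, so the last three terms of~\eqref{eq:const} total at most $6A^2/(NT)=24B^2M/(NT)$.

In (b), take $\tau=T^{-1/(2p-2)}$ and $\eta=\min\{1/(2L),1/(\tau\sqrt T)\}$. By~\eqref{eq:W} and~\eqref{eq:master},
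\[
\cG_T=O\big(T^{-1}+\tau T^{-1/2}+\tau^{2-p}T^{-1}\big)=O\big(T^{-p/(2p-2)}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
\emph{Stale weights.} At the replay step, $\theta_t$ is within $1/(2\sqrt M)$ of $\bar\theta$, and so is the point at which any given $w(x)$ was computed. Since $\log\pi_\theta(o|q)$ is $\sqrt M$-Lipschitz, we have $\hat\mu_t(x)/3\le w(x)\le3\hat\mu_t(x)$. Hence~\eqref{eq:iota} holds, and the expected number of replays per step is at most $9K$.

\emph{Accuracy.} We have $W(\tau)\le T\tau^2$, by~\eqref{eq:W} if $p<\infty$ and because $\tau=A$ if $p=\infty$. Also $K^{1+2/p}=4A^2/\eps^2$. So~\eqref{eq:const} gives
\[
\cG_T\le\frac{\eps^2}4+\frac{5\tau^2}{N}+\frac{\eps^2}4\le\eps^2 .
\]
By Theorems~\ref{thm:bias} and~\ref{thm:var}, the same estimates bound the time averages of $\EE\|e_t\|^2$ and $\EE\|\xi_t\|^2$ by $\eps^2$. The triangle inequality and Cauchy--Schwarz then give $\sum_{t<T}\EE\|\hat g_t\|\le3T\eps$.

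\emph{Refreshes.} Every stored pair has $\zeta(x)>\tau$. The buffer thus has at most $(A/\tau)^p=T$ entries if $p<\infty$, and is empty if $p=\infty$. Each refresh is preceded by its own stretch of the path of length more than $1/(2\sqrt M)$. The expected number of refreshes is therefore at most
\[
2\sqrt M\cdot\frac{3T\eps}{2L}\le\frac{51\sqrt M\Delta}{\eps}\le\frac{51A}{\eps}\le26K ,
\]
where we used $T\le17L\Delta/\eps^2$, $\Delta\le2B$ and $K\ge2A/\eps$.

\emph{Total.} Rollouts, replays and refreshes cost at most $NT+9KT+26KT$ calls in expectation, and all calls of step $t$ are made at $\theta_t$. The count of prompt draws follows from $N\le1+10A^2T^{-2/p}/\eps^2$. If $p=\infty$ or $T\ge K$, this inequality gives $N\le1+5K/2$. For $p<\infty$ we have $\kappa<2$, so $T\ge K$ once $\eps$ is small.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}\label{app:lower}
Put $\sigma=B\sqrt M/10$ and $\theta_0=0$. We first show that the objective of each prompt can be prescribed.

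\begin{lem}\label{lem:embed}
Let $0\le\beta\le B$, and let $D$ be a distribution on finitely many prompts. Let $f_q$ be $C^1$ functions with $|f_q|\le B/20$ whose Lipschitz constants $\Lambda_q$ satisfy $\|\Lambda\|_{\ell_p}\le\sigma$. Then there is a problem with responses $o=\pm1$, with $\|m\|_{\ell_p}\le\sqrt M$ and $|R_\theta|\le B$, such that
\[
\sum_o\pi_\theta(o|q)R_\theta(q,o)=f_q(\theta),\qquad s_\theta(q,o)=\rho_o(f_q(\theta))\nabla f_q(\theta),\qquad|\rho_o|\le7/B .
\]
The policy $\pi_\theta(\cdot|q)$ is a function of $f_q(\theta)$. Neither this function nor $\rho_o$, $F$ or $\pi_{\rm ref}$ depends on $D$ or on the family $(f_q)$.
\end{lem}
\begin{proof}
Take $F(q,o)=oB/2$ and $\pi_{\rm ref}$ uniform. For $|\nu|\le1/4$, let $\Gamma(\nu)$ be the regularized value of the policy $\pi(o)=(1+o\nu)/2$. Then $\Gamma(0)=0$ and $\Gamma'(\nu)=B/2-\beta\operatorname{artanh}\nu>B/5$. So $\Gamma^{-1}$ is defined and smooth on $[-B/20,B/20]$. On prompt $q$, use $\nu=\Gamma^{-1}(f_q(\theta))$.

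The score is $o\nabla f_q/((1+o\nu)\Gamma'(\nu))$, which gives $|\rho_o|\le7/B$ and $\|m\|_{\ell_p}\le2^{1/p}\cdot7\sigma/B\le\sqrt M$. Finally, $|R_\theta|\le B/2+\beta\log(4/3)\le B$.
\end{proof}

On such a problem $J=\sum_qD(q)f_q$, and a model call can be simulated from $f_q(\theta)$ and $\nabla f_q(\theta)$.

Next we split a chain function into a large part that reveals nothing new and a small part that reveals one coordinate. Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$, and let $\phi=(1+\tanh)/2$. For $v\in\RR^n$, with the convention $v_0=1$, define
\begin{gather*}
\ell_j(v)=\psi(v_{j-1})\phi(v_j)-\psi(-v_{j-1})\phi(-v_j),\qquad
\Theta_j(v)=1-\psi\Big(16\sum_{l\ge j}(|v_l|-\tfrac14)_+^2\Big),\\
h=\sum_{j=1}^n\ell_j,\qquad h_0=\sum_{j=1}^n(1-\Theta_j)\ell_j,\qquad h_1=\sum_{j=1}^n\Theta_j\ell_j .
\end{gather*}
These functions are $C^1$, and $h=h_0+h_1$. The links $\ell_j$ follow~\cite{carmon} and the gates $\Theta_j$ follow~\cite{arj}.

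\begin{lem}\label{lem:chain}
There is an absolute constant $C\ge1$ such that the following hold.
\begin{enumerate}
\item[(i)] $|h|,|h_0|\le n$ and $|h_1|\le1$. Moreover $\nabla h$ is $C$-Lipschitz, $\|\nabla h_0\|\le C\sqrt n$ and $\|\nabla h_1\|\le C$.
\item[(ii)] If $|v_n|<1$, then $\|\nabla h(v)\|\ge1/5$.
\item[(iii)] Let $0\le j<n$. On the open set where $|v_l|<1/4$ for all $l>j$, the function $h_0$ depends only on $v_1,\dots,v_j$, and $h_1$ depends only on $v_1,\dots,v_{j+1}$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) We have $|\ell_j|\le1$ and $0\le\Theta_j\le1$. Each $\ell_j$ involves two adjacent coordinates and has bounded first and second derivatives. So $\|\nabla h\|=O(\sqrt n)$, and $\nabla^2h$ is tridiagonal with bounded entries.

The product $\Theta_j\ell_j$ and its gradient vanish unless $|v_{j-1}|>1/2$ and $\sum_{l\ge j}(|v_l|-\frac14)_+^2<1/16$. The second condition forces $|v_l|<1/2$ for all $l\ge j$, so at most one index $j$ meets both conditions. For that index, $\|\nabla\Theta_j\|\le8\sup|\psi'|$. This gives the bounds on $h_1$, and the bound on $\nabla h_0=\nabla h-\nabla h_1$ follows.

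(ii) Let $j\ge1$ be the first index with $|v_j|<1$. Then $|v_{j-1}|\ge1$. Since $\phi'$ is even, $\partial_j\ell_j=\phi'(v_j)\ge1/(2\cosh^21)>1/5$. If $j<n$, the only other contribution to $\partial_jh$ is
$\partial_j\ell_{j+1}=\psi'(v_j)\phi(v_{j+1})+\psi'(-v_j)\phi(-v_{j+1})\ge0$.

(iii) On this set, $\ell_l=0$ for $l\ge j+2$ and $\Theta_{j+1}=1$. For $l\le j$, both $\ell_l$ and $\Theta_l$ depend only on $v_1,\dots,v_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
\emph{Construction.} Put $\Delta'=\Delta/(800C)$ and
\[
n=\Big\lfloor\frac{L\Delta'}{800C\eps^2}\Big\rfloor,\qquad
k=\Big\lfloor\Big(\frac{\sigma}{80C\eps}\Big)^\kappa\Big\rfloor,\qquad
\gamma=\frac{20\eps}{\sqrt k},\qquad\lambda=\frac{C\gamma}{L},\qquad a=\gamma\lambda .
\]
Take $\eps$ small enough that $n,k\ge1$. The parameter consists of blocks $\theta^{il}\in\RR^{d'}$ for $i\le k$ and $l\le n$. Draw independent uniform unit vectors $u^{il}\in\RR^{d'}$, and define $v^i\in\RR^n$ by $v^i_l=\langle u^{il},\theta^{il}\rangle/\lambda$. The prompts are $0,1,\dots,k$, with $D(0)=1/2$ and $D(i)=1/(2k)$ for $i\ge1$. Set
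\[
f_0=2a\sum_{i=1}^kh_0(v^i),\qquad f_i=2ak\,h_1(v^i),\qquad\text{so that}\qquad J=a\sum_{i=1}^kh(v^i).
\]

\emph{The assumptions hold.} The objective is smooth with constant $aC/\lambda^2=L$. Since $ak=400C\eps^2/L$, we have $2akn\le\Delta'\le\min\{\Delta,B/20\}$. This gives $\cL(0)\le\Delta$ and $|f_q|\le B/20$. By Lemma~\ref{lem:chain}(i) and $L\Delta\le B^2M$,
\[
\Lambda_0\le2\gamma C\sqrt{kn}=40C\eps\sqrt n\le\sqrt{2CL\Delta'}\le\sigma/2 .
\]
For $i\ge1$ we have $\Lambda_i\le2k\gamma C=40C\eps\sqrt k$. As $1/2+1/p=1/\kappa$, these $k$ numbers have $\ell_p$ norm at most $40C\eps k^{1/\kappa}\le\sigma/2$. So Lemma~\ref{lem:embed} applies.

\emph{Queries reveal the directions one at a time.} For (a), a query returns $(f_q(\theta),\nabla f_q(\theta))$ for one chosen $q$, and we put $Q=\lfloor kn/2\rfloor$. For (b), a query returns these values for all $q$, and we put $Q=n-1$. One query suffices to simulate a model call in the first case and a round in the second. Prompt draws carry no information, because $D$ is fixed. We may assume that the solver projects its points onto the ball of radius $\varrho$, whatever answers it receives.

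Consider an auxiliary run with the same internal randomness, stopped after at most $Q$ queries. It keeps counters $j_1,\dots,j_k$, initially zero. To answer a query, it replaces $h_0(v^i)$ by the function obtained by setting the coordinates beyond $j_i$ to zero. It does the same for $h_1(v^i)$ with the coordinates beyond $j_i+1$. It then increases $j_i$ by one, up to a maximum of $n$, for each $i\ge1$ whose $f_i$ was returned.

Call $u^{il}$ \emph{hidden} while $l>j_i$. No answer involves a vector that is still hidden afterwards, and the choice of which vector to reveal depends only on the history. Given the history, the hidden vectors are therefore independent and uniform. At a query point or at the output, Chebyshev's inequality bounds the conditional probability that a given hidden coordinate has $|v^i_l|\ge1/4$ by $16\varrho^2/(\lambda^2d')$. There are at most $(Q+1)kn$ such events. Choose $d'$ so large that, with probability at least $3/4$, none occurs. In that case Lemma~\ref{lem:chain}(iii) and induction show that the auxiliary and true runs coincide.

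\emph{Conclusion.} Suppose that none of these events occurs and that the solver stops within $Q$ queries. Then at least $k/2$ counters are below $n$, and the corresponding chains have $|v^i_n|<1/4$ at the output. The chains occupy different blocks, so Lemma~\ref{lem:chain}(ii) gives
\[
\|\nabla J(\hat\theta)\|^2\ge\frac k2\cdot\frac{\gamma^2}{25}=8\eps^2 .
\]
By Markov's inequality this has probability at most $1/8$. Hence the solver stops within $Q$ queries with probability at most $1/4+1/8<1/2$. For some choice of the $u^{il}$, its expected number of queries is thus at least $(Q+1)/2$. This is at least $kn/4$ in (a) and equals $n/2$ in (b). Since $1\le\kappa\le2$, the stated bounds follow with an absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $d=1$, $a=B/20$ and $\omega=\sqrt M$. Use four prompts with functions $a\sin\omega\theta$, $-a\sin\omega\theta$, $a\cos\omega\theta$ and $-a\cos\omega\theta$. Each has Lipschitz constant $\sigma/2$, so Lemma~\ref{lem:embed} applies. With $\alpha=16\eps/\sigma\le1/2$, consider
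\[
D_1=\tfrac14(1+\alpha,\,1-\alpha,\,1,\,1),\qquad D_2=\tfrac14(1,\,1,\,1+\alpha,\,1-\alpha).
\]
The objectives are $J_1=\frac{\alpha a}2\sin\omega\theta$ and $J_2=\frac{\alpha a}2\cos\omega\theta$. For small $\eps$, both are $L$-smooth with initial loss at most $\Delta$. At every $\theta$ we have $J_1'(\theta)^2+J_2'(\theta)^2=16\eps^2$.

Model calls behave identically in the two problems, and $\mathrm{KL}(D_1\|D_2)\le\chi^2(D_1\|D_2)\le2\alpha^2$. Suppose the solver makes at most $1/(4\alpha^2)$ prompt draws. By Pinsker's inequality, the two laws of $\hat\theta$ are then within total variation distance $1/2$. Integrating the identity above against the minimum of the two laws gives
\[
\EE_1J_1'(\hat\theta)^2+\EE_2J_2'(\hat\theta)^2\ge8\eps^2 ,
\]
which contradicts the solver's guarantee. Its budget therefore exceeds $\sigma^2/(1024\eps^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:snr}]
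Write $\theta=(\theta^{(1)},\theta^{(2)})$, and put
\[
a=\frac{\Delta}{80},\qquad\omega=\frac{\sigma}{4a},\qquad\gamma^4=\frac{aL\sigma^2}{448NT}.
\]
Use four equally likely prompts with
\[
f_q(\theta)=a\sin(\gamma\theta^{(1)}/a)+a\chi_q(\omega\theta^{(2)}),\qquad\chi_q\in\{\sin,-\sin,\cos,-\cos\}.
\]
Then $|f_q|\le B/20$, $J=a\sin(\gamma\theta^{(1)}/a)$ and $\cL(0)=a\le\Delta$. For large $T$ we have $\gamma^2/a\le L$ and $\Lambda_q\le\gamma+\sigma/4\le\sigma/2$. So Lemma~\ref{lem:embed} gives an admissible problem with $p=2$.

Given $q$, a single gradient sample has mean $\nabla f_q$, whichever baseline is used. Hence $\tr\bH(\theta)$ is at least the variance of $\partial_2f_q$ over prompts, which is $(a\omega)^2/2=\sigma^2/32$. Since $\|\nabla J\|\le\gamma$, the schedule~\eqref{eq:snr} has $\eta_t\le32N\gamma^2/(L\sigma^2)$.

By Lemma~\ref{lem:embed}, the first coordinate of every gradient sample has absolute value at most $2B\cdot7\gamma/B=14\gamma$. For all $t\le T$, it follows that
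\[
|\theta_t^{(1)}|\le\frac{448NT\gamma^3}{L\sigma^2}=\frac a\gamma .
\]
Thus $\|\nabla J(\theta_t)\|^2\ge\gamma^2\cos^21\ge\gamma^2/4$, which is the stated bound.
\end{proof}

\end{document}
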